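\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\uV}{\mathcal{V}^{\langle\mathrm u\rangle}}
\newcommand{\uG}{\mathfrak{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Gap}{\operatorname{Gap}}
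\newcommand{\lo}{\mathrm{l}}
\newcommand{\up}{\mathrm{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Optimal Complexity of Game-Theoretic Selection of Generalized Nash Equilibrium: Each Level Pays Only for Its Own Angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational generalized Nash equilibrium can be selected without a trusted center by letting the players play a second game over the equilibrium set. We determine how many evaluations of each of the two pseudo-gradients this requires. Each game is assigned the half-angle $\theta$ of a sector containing the numerical ranges of its Jacobians, from $\theta=0$ for potential games to $\theta=\pi/2$ for general monotone games. Put $\beta=2-2\theta/\pi$. Assume Lipschitz pseudo-gradients with known angles and a compact convex constraint set with exact projection. Then a point with lower-level fixed-point residual at most $\eps$ and upper-level dual gap at most $\delta$ can be found with $\widetilde O((\eps\max\{\eps,\delta\})^{-1/\beta_\lo})$ lower-level and $\widetilde O(\delta^{-1/\beta_\up})$ upper-level evaluations. In high dimension each count is optimal up to logarithmic factors, even among randomized algorithms with bounded queries and even if the other game is known. Thus removing the center does not raise the exponent of the lower-level cost. The algorithm applies forward-backward-forward steps to filtered pseudo-gradients, and the lower bounds come from a family of linear complementarity problems.
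\end{abstract}

\section{Introduction}

Nash equilibrium \cite{Nash} is the basic solution concept for non-cooperative decision making. When the players share constraints, the usual target is a variational generalized Nash equilibrium (v-GNE) \cite{FK}. A monotone game may have a continuum of v-GNE, so one of them has to be selected. Minimizing a convex function over the equilibrium set \cite{BAG} presupposes a center that is trusted to choose this function. Matsuo, Kume and Yamada \cite{MKY} removed the center by letting the players play a second game over the equilibrium set, and proved asymptotic convergence of a hybrid steepest descent method for it. We study their problem in the following normalized form.

\begin{problem}[Upper-level v-GNE problem]\label{prob}
Let $\cH=\cH_1\times\dots\times\cH_m$ be the finite-dimensional strategy space of $m$ players. Let $C\subset\cH$ be the nonempty compact convex set of strategies satisfying all constraints. Let
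\[
G=(\nabla_i f_i)_{i=1}^m,\qquad \uG=(\nabla_i f_i^{\langle\up\rangle})_{i=1}^m
\]
be the pseudo-gradients of the lower- and upper-level costs. Assume that
\begin{enumerate}[label=(\alph*)]
\item $G$ and $\uG$ are monotone and $1$-Lipschitzian over $\cH$;
\item $\operatorname{diam}C\le1$, and $\|\uG(x)\|\le1$ for $x\in C$.
\end{enumerate}
With $\V:=\{z\in C\mid(\forall y\in C)\ \ip{G(z)}{y-z}\ge0\}$, the problem is to find
\[
x\in\uV:=\{x\in\V\mid(\forall z\in\V)\ \ip{\uG(x)}{z-x}\ge0\}.
\]
\end{problem}

The constants $1$ can always be arranged by rescaling. We call $x\in C$ an \emph{$(\eps,\delta)$-solution} if
\[
\Res(x):=\|x-P_C(x-G(x))\|\le\eps,\qquad
\Gap(x):=\max_{z\in\V}\ip{\uG(z)}{x-z}\le\delta .
\]
As $\eps,\delta\to0$, every cluster point of such points lies in $\uV$ (Fact \ref{fact:vi}).

For monotone data, regularized extragradient methods reach dual gaps $O(k^{-a})$ at the lower level and $O(k^{-(1-a)})$ at the upper level after $k$ steps, for $a\in(0,1)$ \cite{SY,DMSS}. Under a summability condition, \cite{BCCH} obtains these exponents with the lower-level residual. These rates amount to about $1/(\eps\delta)$ evaluations of \emph{both} operators. When both levels are convex minimization problems, accelerated methods are much faster \cite{ZCXZ}. Their analysis rests on objective values, which a game does not have. Indeed, a main example of \cite{MKY}, the cycles of projections, has no variational characterization \cite{BCC}. This raises the question: \emph{what is the computational price of replacing the center by a game, and which level has to pay it?}

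The answer depends on one number for each level. A pseudo-gradient is \emph{$\theta$-sectorial} if the numerical ranges of its Jacobians lie in the sector $|\arg|\le\theta$ (Definition \ref{def:sec}). Convex potential games have $\theta=0$, and every monotone game has $\theta\le\pi/2$. Put
\[
\beta(\theta):=2-2\theta/\pi\in[1,2].
\]

\begin{theorem}[Complexity of game-theoretic selection]\label{thm:main}
Consider the instances of Problem \ref{prob} in which $G$ is $\theta_\lo$-sectorial and $\uG$ is $\theta_\up$-sectorial, for given $\theta_\lo,\theta_\up\in[0,\pi/2]$. For $\eps,\delta\in(0,1/24]$ put
\[
N_\lo:=\bigl(\eps\max\{\eps,\delta\}\bigr)^{-1/\beta(\theta_\lo)},\qquad
N_\up:=\delta^{-1/\beta(\theta_\up)},\qquad
\Lambda:=\log\frac1{\eps\delta}.
\]
\begin{enumerate}
\item Algorithm \ref{alg} finds an $(\eps,\delta)$-solution with $O(N_\lo\Lambda^3)$ evaluations of $G$, $O(N_\up\Lambda^3)$ evaluations of $\uG$, and $O((N_\lo+N_\up)\Lambda^3)$ projections onto $C$.
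\item Suppose that a possibly randomized algorithm with bounded queries (Section \ref{sec:model}) finds an $(\eps,\delta)$-solution with probability at least $1/2$, on every instance in every dimension. Then it needs a budget of $cN_\lo-1$ evaluations of $G$, even if $\uG$ is a known constant. It also needs a budget of $cN_\up-1$ evaluations of $\uG$, even if $G=0$.
\end{enumerate}
The constant $c>0$ and the constants in $O(\cdot)$ are absolute.
\end{theorem}

\begin{remark}[Interpretation of Theorem \ref{thm:main}]\
\begin{enumerate}
\item (The two levels separate). $N_\lo$ does not depend on $\theta_\up$. Up to logarithms, an arbitrary monotone upper-level game needs no more lower-level evaluations than a center with a linear cost. The price of removing the center is paid in $N_\up$ alone, which moves from $\delta^{-1/2}$ to $\delta^{-1/\beta(\theta_\up)}$. In turn, $N_\up$ depends neither on $\eps$ nor on the lower-level game.
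\item (Comparison). For $\eps=\delta$ the rates cited above give $\eps^{-2}$ evaluations of each operator. Here the upper-level count is at most $\widetilde O(\eps^{-1})$. The lower-level count is $\widetilde O(\eps^{-\pi/(\pi-\theta_\lo)})$, which is smaller by a power whenever $\theta_\lo<\pi/2$.
\item (Selection is harder than equilibrium seeking at every angle). For fixed $\delta$ the lower-level exponent is $1/\beta(\theta_\lo)$, and for $\delta\le\eps$ it is twice as large. This includes $\theta_\lo=0$. Minimizing a linear function over the minimizers of a smooth convex function needs order $1/\eps$ gradients when $\delta=\eps$ and feasibility is measured by the residual. In function values, $\widetilde O(\eps^{-1/2})$ gradients suffice \cite{ZCXZ}.
\end{enumerate}
\end{remark}

\begin{remark}[Scope]
Only evaluations and projections are counted. The algorithm stores its past and uses the exact projection onto $C$, whereas \cite{MKY} treats shared constraints by multipliers. The bound $\Res(x)\le\eps$ implies a lower-level dual gap of at most $(1+\|G(x)\|)\eps$, so part (i) also applies to that criterion. The lower bound $N_\lo$ is claimed only for the residual.
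\end{remark}

Several ingredients have predecessors. For linear systems, the link between the angle of the spectrum and the speed of polynomial iterations is classical \cite{Nev}; spectral shapes give local acceleration for games in \cite{ASMLG}. For a gradient plus a monotone operator, additive and separated evaluation counts are due to \cite{CLO,LO}. Our key inequality plays the role of the Zames--Falb multipliers \cite{ZF} in their exponentially weighted form \cite{LRP}. In several variables that theory relies on a potential \cite{SK}. We replace the potential by a boundary value problem known from Hall plates \cite{Wick}. The iteration is Tseng's \cite{Tseng} with relative errors as in \cite{SS}, and our choice of the regularization weight resembles the discrepancy principle \cite{Mor}. The lower bounds use hidden directions \cite{NY} and random rotations \cite{WS}.

Section \ref{sec:pre} introduces sectorial operators and the model of computation. Section \ref{sec:alg} presents the algorithm and its application to cycles. Section \ref{sec:low} presents the lower bounds, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

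\medskip\noindent\textbf{Notation.} $P_C$ and $\partial\iota_C$ denote the metric projection onto $C$ and the normal cone of $C$. The adjoint of $E$ is $E^*$, and $\bm1$ is the vector of ones. Complex powers use the principal branch. $\widetilde O(\cdot)$ hides logarithmic factors.

\section{Preliminaries}\label{sec:pre}

\subsection{Sectorial Operators}

\begin{definition}[Sectorial operator, cf.\ \cite{Kato}]\label{def:sec}
Let $\theta\in[0,\pi/2]$. A linear operator $J$ on $\cH$ is \emph{$\theta$-sectorial} if, for all $a,b\in\cH$, we have $\ip{Ja}{a}\ge0$ and
\begin{equation}\label{eq:sec}
\cos\theta\,\bigl|\ip{Ja}{b}-\ip{Jb}{a}\bigr|\le\sin\theta\,\bigl(\ip{Ja}{a}+\ip{Jb}{b}\bigr).
\end{equation}
Equivalently, the Hermitian form $\ip{Jc}{c}$ on $\cH+i\cH$ takes values in $\{re^{i\phi}\mid r\ge0,\ |\phi|\le\theta\}$. A Lipschitzian $F:\cH\to\cH$ is \emph{$\theta$-sectorial} if its Jacobian is $\theta$-sectorial almost everywhere.
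\end{definition}

The $\theta$-sectorial linear operators form a closed convex cone. This cone is stable under $J\mapsto E^*JE$ and, for invertible $J$, under inversion. In particular, mollification preserves sectoriality, and sectorial operators are monotone.

\begin{example}\label{ex}\
\begin{enumerate}
\item Among Lipschitzian operators, the $0$-sectorial ones are the gradients of convex functions, and the $\pi/2$-sectorial ones are the monotone operators.
\item A $\mu$-strongly monotone, $L$-Lipschitzian operator is $\arccos(\mu/L)$-sectorial. So is any sum $\sum_eE_e^*\circ F_e\circ E_e$ of such operators $F_e$, however ill-conditioned the sum is.
\item An affine paramonotone operator has $\theta<\pi/2$, because its skew part vanishes on the kernel of its symmetric part.
\item Let $\mathcal R$ be the circular shift of $m\ge2$ blocks. The pseudo-gradient $\Id-\mathcal R$ of the cycle game in \cite{MKY} is normal, with eigenvalues $1-e^{2\pi ik/m}$. Hence $\theta=\pi/2-\pi/m$ and $\beta=1+2/m$.
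\end{enumerate}
\end{example}

\begin{fact}[{Variational inequalities, e.g., \cite{FP}}]\label{fact:vi}
Let $F$ be continuous and monotone, and let $C$ be nonempty, compact and convex. The following are equivalent for $x\in C$:
\[
0\in F(x)+\partial\iota_C(x);\qquad x=P_C(x-F(x));\qquad(\forall y\in C)\ \ip{F(y)}{x-y}\le0 .
\]
The solution set is nonempty, compact and convex. If $F$ is strongly monotone, there is exactly one solution, also for unbounded closed convex $C$.
\end{fact}

\subsection{Model of Computation}\label{sec:model}

An algorithm knows $\cH$, $C$, $\theta_\lo$, $\theta_\up$, $\eps$ and $\delta$. It learns about $G$ and $\uG$ only by evaluating them at adaptively chosen points, and it may compute arbitrarily and use random numbers. It has \emph{bounded queries} if these points lie within a distance $R$ of $C$, where $R$ may depend on $\eps,\delta,\theta_\lo,\theta_\up$ but not on the dimension.

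Every continuous monotone $F$ on $\R^d$ is a pseudo-gradient: take $d$ players with costs $f_i(x)=\int_0^{x_i}F_i(t;x_{\smallsetminus i})\,dt$. We therefore describe instances by their operators.

\section{Proposed Algorithm and Application}\label{sec:alg}

\subsection{Replacement of a Sectorial Operator by a Monotone System with Memory}

We pass the argument and the value of $F$ through two causal linear filters. The resulting system agrees with $F$ on constant inputs and is monotone in a weighted sense. Its dependence on the \emph{current} input is much weaker than that of $F$.

For $0<\theta<\pi/2$ and $\omega\in[0,2\pi]$ define
\begin{equation}\label{eq:chi}
I(\omega):=\int_0^{1/2}\frac{(\tan\pi s)^{\theta/\pi}}{\sin\pi s}\,e^{i(\pi-\omega)s}\,ds,\qquad\chi(\omega):=2\arg I(\omega).
\end{equation}
For $\theta=0$ put $\chi:=0$. For $|z|<1$ let
\[
Q(z):=\exp\Bigl(-\sum_{k\ge1}\frac{z^k}{2\pi}\int_0^{2\pi}\chi(\omega)\sin k\omega\,d\omega\Bigr),\qquad P(z):=\frac{1-z}{Q(z)}.
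\]
Given $\rho\in(0,1)$, the filters are
\begin{equation}\label{eq:HK}
H(z)=\sum_{k\ge0}H_kz^k:=\frac{P(\rho)}{P(\rho z)},\qquad K(z)=\sum_{k\ge0}K_kz^k:=\frac{Q(\rho z)}{Q(\rho)}.
\end{equation}
For $\theta=\pi/2$ put $H=K=1$. In all cases the coefficients are real and absolutely summable, and $H(1)=K(1)=1$.

\begin{proposition}[Monotonicity of the filtered operator]\label{prop:filter}
Let $\theta\in[0,\pi/2]$ and $\rho\in(0,1)$.
\begin{enumerate}
\item $H_0>0$, $K_0>0$, and $H_0K_0\le2(1-\rho)^{\beta(\theta)-1}$.
\item Let $F$ be Lipschitzian and $\theta$-sectorial, and let $(\zeta_n)_{n\le N}$ be a bounded sequence. Put
\[
x_n:=\sum_{k\ge0}H_k\zeta_{n-k},\qquad g_n:=\sum_{k\ge0}K_kF(x_{n-k}).
\]
Then $\sum_{n\le N}\rho^{-n}\ip{g_n-F(x^\star)}{\zeta_n-x^\star}\ge0$ for every $x^\star\in\cH$.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof.} See Appendix \ref{app:filter}.\qed

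\subsection{Splitting with a Separate Count for Each Operator}

Let $F_j$ be $L_j$-Lipschitzian and $\theta_j$-sectorial for $j=1,2$. Let $C$ be nonempty, closed and convex, let $\mu>0$ and $c\in\cH$, and let $x^\star$ be the solution of
\begin{equation}\label{eq:sub}
0\in F_1(x)+F_2(x)+\mu(x-c)+\partial\iota_C(x).
\end{equation}
Fix $\rho\in[1/2,1)$ and $\lambda:=(1-\rho)/\mu$. Each operator gets its own filters $H_j,K_j$, built from $\theta_j$ and $\rho$. Given an initial point $\xi\in\cH$, set $w_{-1}:=\xi$ and $\zeta_n:=\xi$ for $n<0$. Write $x_{j,n}:=\sum_{k\ge0}H_{j,k}\zeta_{n-k}$. At step $n\ge0$ the past determines the operators
\[
\Phi_{j,n}(\zeta):=K_{j,0}F_j\Bigl(H_{j,0}\zeta+\sum_{k\ge1}H_{j,k}\zeta_{n-k}\Bigr)+\sum_{k\ge1}K_{j,k}F_j(x_{j,n-k}).
\]
Since the past is eventually constant, these are finite sums, and a value of $\Phi_{j,n}$ costs one new evaluation of $F_j$. By Proposition \ref{prop:filter}(i), $\lambda\Phi_{j,n}$ is $\theta_j$-sectorial and $\ell_j$-Lipschitzian, where
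\begin{equation}\label{eq:ell}
\ell_j:=2(1-\rho)^{\beta(\theta_j)}L_j/\mu .
\end{equation}
With predictors $p_{1,n},p_{2,n}\in\cH$, we take the forward-backward-forward step
\begin{equation}\label{eq:fbf}
\begin{aligned}
\zeta_n&:=P_C\Bigl(\rho w_{n-1}+(1-\rho)c-\lambda\sum_j\Phi_{j,n}(p_{j,n})\Bigr),\\
w_n&:=\zeta_n-\lambda\sum_j\bigl(\Phi_{j,n}(\zeta_n)-\Phi_{j,n}(p_{j,n})\bigr).
\end{aligned}
\end{equation}

\begin{proposition}[Convergence of the filtered iteration]\label{prop:fbf}
If $\|w_n-\zeta_n\|\le\frac12\|\zeta_n-w_{n-1}\|$ for $0\le n\le N$, then
\[
\|w_N-x^\star\|^2\le\rho^{N+1}\bigl(1+2(L_1+L_2)/\mu\bigr)\|\xi-x^\star\|^2 .
\]
\end{proposition}

\begin{theorem}[Separated complexity of \eqref{eq:sub}]\label{thm:split}
Put $n_j:=(1+L_j/\mu)^{1/\beta(\theta_j)}$ and $\kappa:=2+(L_1+L_2)/\mu$. For $\eta\in(0,1)$, the iteration \eqref{eq:fbf} with suitable $\rho$ and predictors finds $w$ with $\|w-x^\star\|\le\eta\|\xi-x^\star\|$. It uses $O(n_j\log^2(\kappa/\eta))$ evaluations of $F_j$ for each $j$, and $O((n_1+n_2)\log^2(\kappa/\eta))$ projections.
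\end{theorem}
\noindent\textit{Proof of Proposition \ref{prop:fbf} and Theorem \ref{thm:split}.} See Appendix \ref{app:split}.\qed

\subsection{Proposed Algorithm for the Upper-level Problem}

Fix $x^0\in C$ and put
\[
\mu:=\eps\max\{\eps,\delta\}/128,\qquad\bar\tau:=\mu/\delta .
\]
We give the two games separate copies of the strategy, joined by a quadratic term. For $\tau\in[0,\bar\tau]$, let $(x_\tau,y_\tau)$ solve \eqref{eq:sub} over $C\times C$ with $c=(x^0,x^0)$ and
\begin{equation}\label{eq:lift}
F_1(x,y):=\bigl(x-y,\ y-x+G(y)\bigr),\qquad F_2(x,y):=\bigl(\tau\uG(x),\ 0\bigr).
\end{equation}
Here $F_1$ is $\theta_\lo$-sectorial and $3$-Lipschitzian, and $F_2$ is $\theta_\up$-sectorial and $\bar\tau$-Lipschitzian.

\begin{lemma}\label{lem:path}
For $\tau,\tau'\in[0,\bar\tau]$ we have:
\begin{enumerate}
\item $\Res(x_\tau)\le2\|x_\tau-y_\tau\|+\mu\le2\tau+3\mu$;
\item $\tau\Gap(x_\tau)\le\mu/2-\|x_\tau-y_\tau\|^2$;
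\item $\|x_\tau-x_{\tau'}\|\le|\tau-\tau'|/\mu$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof.} Drop the index $\tau$. By Fact \ref{fact:vi},
\[
x=P_C\bigl(y-\tau\uG(x)-\mu(x-x^0)\bigr),\qquad y=P_C\bigl(x-G(y)-\mu(y-x^0)\bigr).
\]
The first equation gives $\|x-y\|\le\tau+\mu$. The second gives $\|y-P_C(x-G(x))\|\le\|x-y\|+\mu$. This proves (i).

For $z\in\V$, test the variational inequality with $(z,z)$:
\[
\|x-y\|^2+\ip{G(y)}{y-z}+\tau\ip{\uG(x)}{x-z}\le\mu\ip{x^0-x}{x-z}+\mu\ip{x^0-y}{y-z}.
\]
Each inner product on the right is at most $\|x^0-z\|^2/4\le1/4$. By monotonicity, $\ip{G(y)}{y-z}\ge0$ and $\ip{\uG(x)}{x-z}\ge\ip{\uG(z)}{x-z}$. This proves (ii). Finally, (iii) follows from $\mu$-strong monotonicity and $\|\uG\|\le1$ on $C$.\qed

\medskip
By (i) and (ii), a residual of order $\eps$ certifies $\Gap\le0$ when $\delta<\eps$. Algorithm \ref{alg} searches for such a residual. In it, $\hat x_\tau\in C$ denotes a point with
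\begin{equation}\label{eq:hat}
\|\hat x_\tau-x_\tau\|\le\min\{\eps,\delta\}/24 .
\end{equation}
It is obtained from Theorem \ref{thm:split} with $\xi=c$ and $\eta=\min\{\eps,\delta\}/48$, by projecting the first component of $w$ onto $C$.

\begin{algorithm}[ht]
\caption{Selection of a v-GNE by filtered forward-backward-forward steps}\label{alg}
\begin{algorithmic}[1]
\State Compute $\hat x_{\bar\tau}$. If $\Res(\hat x_{\bar\tau})\le\eps$, \textbf{return} $\hat x_{\bar\tau}$.
\State $(\tau_-,\tau_+)\gets(0,\bar\tau)$
\Loop
\State $\tau\gets(\tau_-+\tau_+)/2$, and compute $\hat x_\tau$.
\State If $3\eps/8\le\Res(\hat x_\tau)\le\eps$, \textbf{return} $\hat x_\tau$.
\State If $\Res(\hat x_\tau)>\eps$, set $\tau_+\gets\tau$. Otherwise set $\tau_-\gets\tau$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\noindent\textit{Proof of Theorem \ref{thm:main}(i).}
The function $\Res$ is $3$-Lipschitzian and $\Gap$ is $1$-Lipschitzian. So the error in \eqref{eq:hat} changes them by at most $\eps/8$ and $\delta/24$, respectively.

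Lemma \ref{lem:path}(ii) gives $\Gap(x_{\bar\tau})\le\delta/2$, so an output in Line 1 is an $(\eps,\delta)$-solution. If $\delta\ge\eps$, then $\bar\tau=\eps/128$, and Lemma \ref{lem:path}(i) shows that the algorithm stops there.

Let $\delta<\eps$, so that $\mu=\eps^2/128$. At an output in Line 5 we have $\Res(x_\tau)\ge\eps/4$. Hence $\|x_\tau-y_\tau\|\ge\eps/16$, and $\Gap(x_\tau)\le0$ by Lemma \ref{lem:path}(ii). So this output is also an $(\eps,\delta)$-solution.

The loop maintains $\Res(x_{\tau_-})\le\eps/2$ and $\Res(x_{\tau_+})\ge7\eps/8$. By Lemma \ref{lem:path}(iii), this forces $\tau_+-\tau_-\ge\mu\eps/8$. The initial length is $\mu/\delta$, so the loop stops after $O(\Lambda)$ rounds. In each round Theorem \ref{thm:split} applies with
\[
n_1=(1+3/\mu)^{1/\beta(\theta_\lo)}=O(N_\lo),\qquad n_2=(1+1/\delta)^{1/\beta(\theta_\up)}=O(N_\up),
\]
and $\log(\kappa/\eta)=O(\Lambda)$.\qed

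\medskip
Algorithm \ref{alg} has bounded queries. Its iterates lie in $C\times C$ or are bounded by Proposition \ref{prop:fbf}, and the filters depend only on $\eps,\delta$ and the angles.

\subsection{Equilibrium Selection via Cycles}

The filters act on each player's component separately. If $C$ is a product set, then apart from the information needed for the partial gradients, the players share only the scalar $\Res$. This applies to the cycles of implicitly given sets studied in \cite{MKY}.

\begin{corollary}
Let $m\ge2$, and let $h_1,\dots,h_m$ be convex functions with $1$-Lipschitzian gradients. Suppose that the sets $S_i:=\operatorname{argmin}h_i$ are nonempty and lie in a known closed ball $B$ of diameter $m^{-1/2}$. Put $C=B^m$, $G=(\nabla h_i)_i$ and $\uG=(\Id-\mathcal R)/2$. Then $\uV$ is the set of cycles $x_i=P_{S_i}(x_{i-1})$, with $x_0:=x_m$. Algorithm \ref{alg} finds an $(\eps,\delta)$-solution with $\widetilde O((\eps\max\{\eps,\delta\})^{-1/2})$ evaluations of each $\nabla h_i$ and $\widetilde O(\delta^{-m/(m+2)})$ evaluations of $\uG$.
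\end{corollary}
\noindent\textit{Proof.} Here $\V=S_1\times\dots\times S_m$, and the upper-level inequality splits into the characterizations of the $m$ projections. Apply Theorem \ref{thm:main}(i) with Example \ref{ex}(i) and (iv).\qed

\medskip
Each evaluation of $\uG$ is one message from every player to the next. Theorem \ref{thm:main}(ii) concerns whole classes of games, so we claim no optimality for this particular $\uG$.

\section{Lower Bounds}\label{sec:low}

One family of nonlinear operators gives both lower bounds. Fix $\theta\in[0,\pi/2]$ and $N\ge1$, write $\beta=\beta(\theta)$, and expand $(1-z)^{2-\beta}=\sum_{l\ge0}g_lz^l$. For $u\in\R^N$ let $y_k:=\sum_{i\ge k}u_i$ for $k\ge1$, and define the matrix $T$ by
\[
(Tu)_i:=\sum_{k=1}^i\sum_{l\ge0}g_l\,y_{k+l}\qquad(1\le i\le N).
\]
Let $s,b>0$ and $a\ge0$, and let $q_0,\dots,q_N\in\R^d$ be orthonormal. Put
\[
M:=\bm1\bm1^{\top}+4s^2T,\qquad(Ex)_i:=\ip{q_0-sq_i}{x},\qquad r_i(x):=(Ex)_i+a-ib .
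\]
Let $u(x)$ solve the linear complementarity problem
\begin{equation}\label{eq:lcp}
u\ge0,\qquad Mu\ge r(x),\qquad\ip{u}{Mu-r(x)}=0,
\end{equation}
and set $F(x):=E^*u(x)$. Define $F^{(k)}$ in the same way from the leading $k\times k$ part of \eqref{eq:lcp}. It depends only on $q_0,\dots,q_k$.

\begin{lemma}[Properties of the hard operator]\label{lem:hard}
Problem \eqref{eq:lcp} and its leading parts have unique solutions. Moreover:
\begin{enumerate}
\item $F$ is $\theta$-sectorial and firmly nonexpansive, and $F(x)=0$ whenever $r(x)\le0$.
\item If $|s\ip{q_i}{x}|\le b/2$ for all $i\ge k$, where $k\ge1$, then $F(x)=F^{(k)}(x)$.
\item $\ip{q_0}{F(x)}=\sum_iu_i(x)\ge r_N(x)/(1+12s^2N^{\beta-1})$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof.} See Appendix \ref{app:hard}.\qed

\medskip
By (ii), each evaluation reveals one new direction $q_k$. By (iii), the operator resists motion along $q_0$ until the last direction has been found.

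\medskip
\noindent\textit{Proof of Theorem \ref{thm:main}(ii).}
Let $C$ be the ball of radius $1/2$ about $0$ in $\R^d$. Consider an algorithm that evaluates $F$ at most $N-1$ times, at points of norm at most $R'$, and regard its output $x\in C$ as the $N$-th point. We may assume $R'\ge1/2$.

\underline{The last direction stays hidden.} Fix $q_0$, and draw $(q_1,\dots,q_N)$ uniformly among the orthonormal systems in $q_0^\perp$. Answer the $k$-th query with $F^{(k)}$. Then the $k$-th point $x^k$ depends only on the algorithm's randomness and on $q_1,\dots,q_{k-1}$. Given these, each $q_i$ with $i\ge k$ is uniform on the unit sphere of a space of dimension $d-k$. By Chebyshev's inequality, the event
\[
|s\ip{q_i}{x^k}|\le b/2\qquad(1\le k\le i\le N)
\]
has probability at least $1-4N^2s^2R'^2/(b^2(d-N))$. This exceeds $1/2$ for large $d$. On this event all answers equal those of $F$, by Lemma \ref{lem:hard}(ii). So for some fixed $q_1,\dots,q_N$, the output satisfies
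\begin{equation}\label{eq:hidden}
|s\ip{q_N}{x}|\le b/2
\end{equation}
with probability greater than $1/2$. It remains to show that such an output fails when $N$ is small.

\underline{Lower-level evaluations.} Put $\delta':=\max\{\delta,4\eps\}\le1/6$. Take $G=F$ and $\uG\equiv-q_0$, with
\[
\theta=\theta_\lo,\qquad a=0,\qquad s^2=32\delta'^2N,\qquad b=\delta'/(3N).
\]
The point $z^\star:=2\delta'q_0+(2\delta'/s)\sum_{i\ge1}q_i$ has $\|z^\star\|^2=4\delta'^2+1/8\le1/4$ and $Ez^\star=0$. Hence $F(z^\star)=0$ and $z^\star\in\V$. So $\Gap(x)\le\delta$ forces $\ip{q_0}{x}\ge\delta'$, and then \eqref{eq:hidden} gives $r_N(x)\ge\delta'/2$.

The map $\Id-F$ is nonexpansive and fixes $0$, so it maps $C$ into $C$. Therefore
\[
\Res(x)=\|F(x)\|\ge\frac{\delta'}{2(1+384\,\delta'^2N^\beta)} .
\]
Since $\delta'\ge4\eps$, the right side exceeds $\eps$ whenever $N^\beta<1/(1536\,\eps\delta')$. Thus success requires $N\ge N_\lo/6144$.

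\underline{Upper-level evaluations.} Take $G=0$, so that $\V=C$, and $\uG=F$, with
\[
\theta=\theta_\up,\qquad a=2,\qquad s^2=36N,\qquad b=1/(10N).
\]
The point $z^\star:=(3/s)\sum_{i\ge1}q_i$ lies in $C$ and has $Ez^\star=-3\cdot\bm1$. Hence $F(z^\star)=0$, and $\|F\|\le1$ on $C$.

For $z:=(x+z^\star)/2$, \eqref{eq:hidden} gives $r_N(z)\ge1/4-b/4-Nb\ge1/8$. Also $Ez-Ez^\star\ge r(z)+\bm1$ componentwise, and $\ip{u(z)}{r(z)}=\ip{u(z)}{Mu(z)}\ge0$. Therefore
\[
\Gap(x)\ge\ip{F(z)}{x-z}=\ip{u(z)}{Ez-Ez^\star}\ge\sum_iu_i(z)\ge\frac1{8(1+432N^\beta)} .
\]
Thus success requires $N\ge N_\up/3464$.\qed

\section{Conclusions}\label{sec:con}

We determined, up to logarithmic factors, the dimension-free number of evaluations of each pseudo-gradient needed to reach a given lower-level residual and upper-level dual gap. One algorithm attains both counts, and each count depends only on the angle of its own level. We have not removed the logarithmic factors. We also leave open the optimal lower-level count for $0<\theta_\lo<\pi/2$ when the residual is replaced by the dual gap.

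\appendix

\section{Proof of Proposition \ref{prop:filter}}\label{app:filter}

For $\theta=\pi/2$, (i) is trivial and (ii) is monotonicity. Let $\theta<\pi/2$ and $\nu:=\theta/\pi$. Since $H(1)=K(1)=1$, we may translate so that $x^\star=0$ and $F(0)=0$.

We identify $e\in\ell^2(\Z;\cH)$ with $\sum_ke_kz^k$ on the circle $z=e^{-i\omega}$, and let functions of $z$ act by multiplication. We write $F(e):=(F(e_k))_k$ and
\[
\mathsf m(z):=(1-z)e^{-i\chi(\omega)}.
\]

\paragraph{Step 1: $|\chi|\le\theta$.}
Let $\theta>0$, and write $I(\omega)=\int e^{its}\,d\pi_0(s)$, where $t=\pi-\omega$ and $\pi_0$ is a finite positive measure on $(0,1/2)$. Then $\operatorname{Re}I>0$, and
\[
\frac{d}{dt}\arg I=|I|^{-2}\iint s\cos\bigl(t(s-s')\bigr)\,d\pi_0(s)\,d\pi_0(s')\ge0 .
\]
For $|p|<1$ we have $\int_0^{1/2}(\tan\pi s)^p\,ds=1/(2\cos(\pi p/2))$. Taking $p=\nu-1$ and $p=\nu$ gives
\[
I(0)=\frac1{2\sin(\theta/2)}+\frac i{2\cos(\theta/2)},\qquad\text{so }\chi(0)=\theta .
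\]
Since $I(2\pi-\omega)=\overline{I(\omega)}$, the function $\chi$ satisfies $\chi(2\pi-\omega)=-\chi(\omega)$ and decreases from $\theta$ to $-\theta$.

\paragraph{Step 2: Proof of (i).}
We have $Q(0)=1$, $K_0=1/Q(\rho)$ and $H_0=(1-\rho)/Q(\rho)$. By Step 1,
\[
\log Q(\rho)=-\frac1{2\pi}\int_0^{2\pi}\frac{\chi(\omega)\,\rho\sin\omega}{1-2\rho\cos\omega+\rho^2}\,d\omega\ge-\nu\log\frac{1+\rho}{1-\rho}.
\]
Hence $H_0K_0\le(1+\rho)^{2\nu}(1-\rho)^{1-2\nu}\le2(1-\rho)^{\beta(\theta)-1}$.

\paragraph{Step 3: A substitute for cyclic monotonicity.}
We claim that
\begin{equation}\label{eq:key}
\ip{\mathsf me}{F(e)}_{\ell^2}\ge0\qquad(e\in\ell^2).
\end{equation}
By density it suffices to treat finitely supported $e$. For $\theta=0$ the claim reads $\sum_k\ip{F(e_k)}{e_k-e_{k-1}}\ge0$, which holds for gradients of convex functions.

Let $\theta>0$. First let $F$ be smooth, and let $x_k=\sum_\omega\hat x_\omega e^{i\omega k}\in\cH$ have period $n$, with $\omega\in\frac{2\pi}n\{0,\dots,n-1\}$. For $w=t+iy$ in the upper half-plane, define $f$ up to a constant by
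\[
f'(w):=(\tan\pi w)^\nu\sum_{\omega\ne0}c_\omega\frac{e^{i(\omega-\pi)w}}{\sin\pi w},\qquad c_\omega:=-\frac{(1-e^{-i\omega})\,\hat x_\omega}{I(\omega)\sin\theta}.
\]
Since $\tan\pi w$ lies in the upper half-plane, $f'$ is holomorphic. The $\omega$-th term is multiplied by $e^{i\omega}$ under $w\mapsto w+1$, and it decays like $e^{-\omega y}$. Hence $f$ is $n$-periodic and bounded as $y\to\infty$. For $y\le1$ we have $\|f'(w)\|=O(\operatorname{dist}(w,\frac12\Z)^{\nu-1})$, so $f$ extends continuously to the real axis. Put
\[
X:=\operatorname{Im}f,\qquad Z:=\operatorname{Im}(e^{-i\theta}f).
\]

On the real axis the sum in $f'$ is real, because the terms $\omega$ and $2\pi-\omega$ are conjugate. The factor $(\tan\pi w)^\nu$ has argument $0$ on $(k,k+\frac12)$ and argument $\theta$ on $(k-\frac12,k)$. So $X$ is constant on $[k,k+\frac12]$, and $Z$ is constant on $[k-\frac12,k]$. Integrating $f'$ over these intervals and using \eqref{eq:chi}, we get
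\begin{align*}
X(k)-X(k-\tfrac12)&=-\sin\theta\sum_{\omega\ne0}c_\omega I(\omega)e^{i\omega k}=x_k-x_{k-1},\\
Z(k+\tfrac12)-Z(k)&=-\sin\theta\sum_{\omega\ne0}c_\omega\overline{I(\omega)}e^{i\omega k}=\sum_\omega\mathsf m(e^{-i\omega})\hat x_\omega e^{i\omega k}=:(\mathsf mx)_k .
\end{align*}
Choose the constant of integration so that $X=x_k$ on $[k,k+\frac12]$ for all $k$.

Let $W(y):=\int_0^n\ip{F(X)}{\partial_tZ}\,dt$, and let $J$ be the Jacobian of $F$ at $X$. Writing $f'=a+ib$, we have
\[
\partial_tX=b,\quad\partial_yX=a,\quad\partial_tZ=b\cos\theta-a\sin\theta,\quad\partial_yZ=a\cos\theta+b\sin\theta .
\]
Integration by parts in $t$ and \eqref{eq:sec} give
\begin{align*}
W'(y)&=\int_0^n\bigl(\ip{J\partial_yX}{\partial_tZ}-\ip{J\partial_tX}{\partial_yZ}\bigr)\,dt\\
&=\int_0^n\Bigl(\cos\theta\bigl(\ip{Ja}{b}-\ip{Jb}{a}\bigr)-\sin\theta\bigl(\ip{Ja}{a}+\ip{Jb}{b}\bigr)\Bigr)dt\le0 .
\end{align*}
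Since $W(y)\to0$ as $y\to\infty$, we have $W\ge0$. Letting $y\to0$, dominated convergence gives
\[
\sum_{k=0}^{n-1}\ip{F(x_k)}{(\mathsf mx)_k}\ge0 .
\]
By mollification this holds for every Lipschitzian $\theta$-sectorial $F$. Apply it to the $n$-periodic extension of a finitely supported $e$. By Parseval's identity, the left side is a Riemann sum for the integral that defines \eqref{eq:key}. Letting $n\to\infty$ proves the claim.

\paragraph{Step 4: Exponential weights.}
The function $\operatorname{Im}\log Q$ is the Poisson integral of $\chi/2$, so $|\arg Q|\le\theta/2<\pi/4$. For $r<1$, with normalized measure on the circle,
\[
\cos\theta\int|Q(rz)|^{\pm2}\le\operatorname{Re}\int Q(rz)^{\pm2}=1 .
\]
So $Q$, $1/Q$ and $P$ belong to the Hardy space $H^2$. On the circle, $\mathsf m=P\overline Q$ almost everywhere.

Let $e$ be finitely supported, and put $u:=F(e)$, $v:=\overline Qe$ and $v':=\overline Pu$. In terms of Taylor coefficients,
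\[
v_k=\sum_{l\ge0}Q_le_{k+l},\qquad v'_k=\sum_{l\ge0}P_lu_{k+l}.
\]
For $j\in\Z$, let $v^j$ equal $v$ on $[j,\infty)$ and $0$ elsewhere. It is finitely supported, so $e^j:=v^j/\overline Q\in\ell^2$. Multiplication by $1/\overline Q$ uses only present and future entries, so $e^j_k=e_k$ for $k\ge j$. Moreover, $\mathsf me^j=Pv^j$ is supported in $[j,\infty)$. Thus \eqref{eq:key} gives
\[
0\le\ip{\mathsf me^j}{F(e^j)}=\ip{Pv^j}{u}=\sum_{k\ge j}\ip{v_k}{v'_k}.
\]
Multiply by $(1-\rho)\rho^{-j}$ and sum over $j\in\Z$. This yields $\sum_k\rho^{-k}\ip{v_k}{v'_k}\ge0$.

Put $\sigma:=\sqrt\rho$, $\tilde e_k:=\sigma^{-k}e_k$ and $\tilde u_k:=\sigma^{-k}u_k$. The sequences $(\sigma^{-k}v_k)_k$ and $(\sigma^{-k}v'_k)_k$ are $\overline{Q(\sigma z)}\tilde e$ and $\overline{P(\sigma z)}\tilde u$. So the last inequality reads
\begin{equation}\label{eq:weighted}
\ip{P(\sigma z)\tilde e}{Q(\sigma z)\tilde u}_{\ell^2}\ge0 .
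\end{equation}
Both multipliers are bounded, and $\tilde e\mapsto\tilde u$ is Lipschitzian on $\ell^2$. Hence \eqref{eq:weighted} holds for all $\tilde e\in\ell^2$.

\paragraph{Step 5: Proof of (ii).}
Set $\zeta_n:=0$ for $n>N$, which does not change $x_n$ or $g_n$ for $n\le N$. Then $\tilde\zeta:=(\sigma^{-n}\zeta_n)_n\in\ell^2$. Take $e=(x_n)_n$ and $\tilde g:=(\sigma^{-n}g_n)_n$. By \eqref{eq:HK},
\[
\tilde e=\frac{P(\rho)}{P(\sigma z)}\,\tilde\zeta\in\ell^2,\qquad\tilde g=\frac{Q(\sigma z)}{Q(\rho)}\,\tilde u .
\]
The sum in (ii) is $\ip{\tilde\zeta}{\tilde g}_{\ell^2}$. It equals the left side of \eqref{eq:weighted} divided by $P(\rho)Q(\rho)=1-\rho$.\qed

\section{Proofs of Proposition \ref{prop:fbf} and Theorem \ref{thm:split}}\label{app:split}

\paragraph{Proof of Proposition \ref{prop:fbf}.}
Put $d_n:=w_n-x^\star$ and $e_n:=\zeta_n-x^\star$. By \eqref{eq:fbf} and \eqref{eq:sub},
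\begin{align*}
\rho w_{n-1}+(1-\rho)c-w_n&\in\lambda\sum_j\Phi_{j,n}(\zeta_n)+\partial\iota_C(\zeta_n),\\
(1-\rho)(c-x^\star)&\in\lambda\sum_jF_j(x^\star)+\partial\iota_C(x^\star).
\end{align*}
Subtracting and using the monotonicity of $\partial\iota_C$, we obtain
\[
\ip{\rho d_{n-1}-d_n}{e_n}\ge\lambda A_n,\qquad A_n:=\sum_j\ip{\Phi_{j,n}(\zeta_n)-F_j(x^\star)}{e_n}.
\]
Twice the left side equals
\[
\rho\|d_{n-1}\|^2-\|d_n\|^2-(1-\rho)\|e_n\|^2-\rho\|\zeta_n-w_{n-1}\|^2+\|w_n-\zeta_n\|^2 .
\]
The hypothesis therefore gives $\|d_n\|^2\le\rho\|d_{n-1}\|^2-2\lambda A_n$. Summing with weights $\rho^{-n}$,
\[
\rho^{-N}\|d_N\|^2\le\rho\|\xi-x^\star\|^2-2\lambda\sum_{n=0}^N\rho^{-n}A_n .
\]
Now apply Proposition \ref{prop:filter}(ii) to each $F_j$. For $n<0$ its terms are $\rho^{-n}\ip{F_j(\xi)-F_j(x^\star)}{\xi-x^\star}$. Hence
\[
-\sum_{n=0}^N\rho^{-n}A_n\le\frac\rho{1-\rho}(L_1+L_2)\|\xi-x^\star\|^2 .
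\]
The claim follows from $\lambda=(1-\rho)/\mu$.\qed

\paragraph{Proof of Theorem \ref{thm:split}.}
Number the operators so that $n_1\le n_2$. Choose
\[
1-\rho:=1/(8n_1),\qquad p_{1,n}:=w_{n-1}.
\]
By \eqref{eq:ell}, $\ell_1\le1/4$ and $\ell_2\le\min\{(n_2/n_1)^{\beta(\theta_2)},\kappa\}$. Once the hypothesis of Proposition \ref{prop:fbf} holds, $O(n_1\log(\kappa/\eta))$ steps suffice.

\underline{One operator.} If only $F_1$ is present, the hypothesis holds because $\ell_1\le1/4$. So such a problem is solved with $O(n_1\log(\kappa/\eta))$ evaluations and projections.

\underline{Two operators.} At step $n$, let $\bar\zeta$ solve
\[
0\in\lambda\Phi_{2,n}(\zeta)+(\zeta-c_n)+\partial\iota_C(\zeta),\qquad c_n:=\rho w_{n-1}+(1-\rho)c-\lambda\Phi_{1,n}(w_{n-1}).
\]
This is a problem with one operator, which is $\theta_2$-sectorial and $\ell_2$-Lipschitzian. The preceding case, started at $w_{n-1}$, gives a point $p_{2,n}$ with
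\[
\|p_{2,n}-\bar\zeta\|\le\frac{\|w_{n-1}-\bar\zeta\|}{8(1+\ell_2)^2}.
\]
This costs $O((n_2/n_1)\log\kappa)$ projections and evaluations of $F_2$, and no further evaluation of $F_1$.

Since $\bar\zeta=P_C(c_n-\lambda\Phi_{2,n}(\bar\zeta))$, we have
\[
\|\zeta_n-\bar\zeta\|\le\ell_2\|p_{2,n}-\bar\zeta\|\le\tfrac12\|w_{n-1}-\bar\zeta\| .
\]
Hence $\|w_{n-1}-\bar\zeta\|\le2\|\zeta_n-w_{n-1}\|$, and
\[
\|w_n-\zeta_n\|\le\ell_1\|\zeta_n-w_{n-1}\|+\ell_2(1+\ell_2)\|p_{2,n}-\bar\zeta\|\le\tfrac12\|\zeta_n-w_{n-1}\| .
\]
So Proposition \ref{prop:fbf} applies. Multiplying the cost of a step by the number of steps gives the stated counts.\qed

\section{Proof of Lemma \ref{lem:hard}}\label{app:hard}

Put $\gamma:=2-\beta=2\theta/\pi\in[0,1]$, and extend the tail sums $y_k$ by zero to $k\le0$. For $u\in\mathbb C^N$, exchanging the sums and applying Parseval's identity give
\[
\sum_i(Tu)_i\overline{u_i}=\sum_k\overline{y_k}\sum_{l\ge0}g_ly_{k+l}=\int_{|z|=1}(1-\bar z)^\gamma\Bigl|\sum_ky_kz^k\Bigr|^2 ,
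\]
with normalized measure. Since $|\arg(1-\bar z)^\gamma|\le\theta$, the matrices $T$ and $M$ are $\theta$-sectorial.

For $\phi=\arg(1-z)$ we have $\cos\gamma\phi\ge\cos\phi=|1-z|/2$. Also $|1-z|^\gamma\ge|1-z|/2$. Hence $\operatorname{Re}(1-\bar z)^\gamma\ge|1-z|^2/4$, and $\ip{Tu}{u}\ge\|u\|^2/4$ for real $u$. Consequently
\begin{equation}\label{eq:coer}
\ip{Mu}{u}\ge\Bigl(\sum_iu_i\Bigr)^2+s^2\|u\|^2=\|E^*u\|^2 .
\end{equation}
Existence and uniqueness now follow from Fact \ref{fact:vi}.

\underline{Proof of (i).} Let $\Delta:=u(x)-u(x')$. Complementarity gives $\ip{M\Delta}{\Delta}\le\ip{E(x-x')}{\Delta}$. With \eqref{eq:coer}, this yields
\[
\|F(x)-F(x')\|^2\le\ip{F(x)-F(x')}{x-x'} .
\]
For $S\subset\{1,\dots,N\}$, the points at which $u(x)$ vanishes outside $S$ and $(Mu(x))_S=r(x)_S$ form a polyhedron. These finitely many polyhedra cover $\R^d$. On each of them $F$ is affine, with linear part $E_S^*M_{SS}^{-1}E_S$, which is $\theta$-sectorial. Finally, $u=0$ solves \eqref{eq:lcp} when $r(x)\le0$.

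\underline{Proof of (ii).} Let $u$ solve the leading $k\times k$ problem, padded with zeros. Then $y_j=0$ for $j>k$, so $(Mu)_i=(Mu)_k$ for $i>k$. The hypothesis gives $r_i(x)\le r_k(x)$ for $i>k$. Hence $(Mu)_i\ge r_k(x)\ge r_i(x)$, and $u$ solves \eqref{eq:lcp}.

\underline{Proof of (iii).} We have $(Tu)_N=\sum_{j=1}^Nc_{j-1}y_j$, where $c_l:=g_0+\dots+g_l\ge0$ are the Taylor coefficients of $(1-z)^{-(\beta-1)}$. Moreover,
\[
\sum_{l<N}c_l=\prod_{l=1}^{N-1}\Bigl(1+\frac{\beta-1}l\Bigr)\le3N^{\beta-1}.
\]
For $u=u(x)\ge0$ we have $0\le y_j\le\sum_iu_i$. Therefore $r_N(x)\le(Mu)_N\le(1+12s^2N^{\beta-1})\sum_iu_i$.\qed

\begin{thebibliography}{99}
\bibitem{ASMLG} Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., Gidel, G.: Accelerating smooth games by manipulating spectral shapes. AISTATS (2020). arXiv:2001.00602
\bibitem{BCC} Baillon, J.-B., Combettes, P.L., Cominetti, R.: There is no variational characterization of the cycles in the method of periodic projections. J. Funct. Anal. \textbf{262}, 400--408 (2012)
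\bibitem{BAG} Benenati, E., Ananduta, W., Grammatico, S.: Optimal selection and tracking of generalized Nash equilibria in monotone games. IEEE Trans. Autom. Control \textbf{68} (2023)
\bibitem{BCCH} Bo\c{t}, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
\bibitem{CLO} Chen, Y., Lan, G., Ouyang, Y.: Accelerated schemes for a class of variational inequalities. Math. Program. \textbf{165}, 113--149 (2017)
\bibitem{DMSS} Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791
\bibitem{FK} Facchinei, F., Kanzow, C.: Generalized Nash equilibrium problems. Ann. Oper. Res. \textbf{175}, 177--211 (2010)
\bibitem{FP} Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer (2003)
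\bibitem{Kato} Kato, T.: Perturbation Theory for Linear Operators. Springer (1966)
\bibitem{LO} Lan, G., Ouyang, Y.: Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996
\bibitem{LRP} Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. \textbf{26}, 57--95 (2016)
\bibitem{MKY} Matsuo, S., Kume, K., Yamada, I.: Hierarchical variational inequality problem for noncooperative game-theoretic selection of generalized Nash equilibrium. arXiv:2504.03208
\bibitem{Mor} Morozov, V.A.: On the solution of functional equations by the method of regularization. Soviet Math. Dokl. \textbf{7}, 414--417 (1966)
\bibitem{Nash} Nash, J.: Non-cooperative games. Ann. Math. \textbf{54}, 286--295 (1951)
\bibitem{NY} Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
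\bibitem{Nev} Nevanlinna, O.: Convergence of Iterations for Linear Equations. Birkh\"auser (1993)
\bibitem{SK} Safonov, M.G., Kulkarni, V.V.: Zames--Falb multipliers for MIMO nonlinearities. Int. J. Robust Nonlinear Control \textbf{10} (2000)
\bibitem{SY} Samadi, S., Yousefian, F.: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. arXiv:2307.12511
\bibitem{SS} Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. \textbf{7}, 323--345 (1999)
\bibitem{Tseng} Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. \textbf{38}, 431--446 (2000)
\bibitem{Wick} Wick, R.F.: Solution of the field problem of the germanium gyrator. J. Appl. Phys. \textbf{25}, 741--756 (1954)
\bibitem{WS} Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. NeurIPS (2016)
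\bibitem{ZF} Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control \textbf{6}, 89--108 (1968)
\bibitem{ZCXZ} Zhang, H., Chen, L., Xu, J., Zhang, J.: Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530
\end{thebibliography}

\end{document}
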